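\documentclass[12pt,fleqn]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\a{\mathfrak{a}}
\def\ca{\overline{\a^+}}
\def\R{{\bf R}}
\def\M{\mathcal{M}}
\def\bc{{\bf c}}
\def\bb{{\bf b}}
\def\eps{\varepsilon}
\def\tf{\tilde f}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\ct}{ct}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{center}
UNIFORM ASYMPTOTICS OF REAL SPHERICAL FUNCTIONS UP TO THE WALLS\\
IN THE FLAT AND CURVED CASES
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the Bessel functions of Dunkl theory (flat case) and the Heckman--Opdam hypergeometric functions (curved case) for all root systems and all positive multiplicities. The spectral parameter $\lambda$ and the argument $X$ are real and lie in the closed positive Weyl chamber.

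Given two parabolic subsystems, we prove an asymptotic product formula with an explicit constant. It is uniform in both variables, even when they approach different walls. If $n$ is the rank and $T$ is the smallest product $\beta(\lambda)\beta(X)$ over the roots outside both subsystems, the relative error is $O(T^{-1/(2n)})$ in the curved case and $O(1/T)$ in the flat case. In the flat case the normalized functions are moreover smooth up to the boundary of finitely many compact cubes, which gives uniform expansions to all orders.

We deduce the exact asymptotics along every ray, conjectured in the curved case by Graczyk and Sawyer. In the flat case we apply our results to the Poisson and Newton kernels and to the Dyson Brownian motion.
\end{abstract}

\section{Introduction and notations}

The spherical functions of Riemannian symmetric spaces belong to two families which make sense for arbitrary positive root multiplicities. These are the Bessel functions of Dunkl theory for the flat spaces, and the hypergeometric functions of Heckman and Opdam for the spaces of noncompact type. The first family also gives the transition density of the Dyson Brownian motion. The behavior of these functions at infinity is classical away from the walls of the Weyl chamber. It is more delicate when the spectral parameter and the argument both approach walls.

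For flat spaces of complex type (multiplicity $k=1$), Graczyk and Sawyer \cite[Theorem 4.5]{GS} found the leading term of the spherical function $\psi_\lambda(tY)$ as $t\to\infty$, with $\lambda$ and $Y$ singular and fixed. Their proof differentiates an alternating sum. It assumes a property of the Weyl group, called Killing-max, which they verified except for $E_6$, $E_7$ and $E_8$. They also found the singularities of the Poisson and Newton kernels \cite[Theorems 3.11 and 3.13]{GS}. Finally, they conjectured \cite[Remark 4.9]{GS} that the estimates of \cite{NPP,Sch} in the curved case can be replaced by exact asymptotics.

Our aim is to obtain all these statements, for every $k>0$, from one formula which is uniform in both variables. Let $F_\lambda$ be the Bessel or hypergeometric function of a root system $\Sigma$ of rank $n$. Let $I$, $J$ be two sets of simple roots, and let $\M$ be the set of positive roots belonging to neither of the subsystems $\Sigma_I$, $\Sigma_J$. For $\lambda$, $X$ in the closed positive chamber, put $T=\min_{\beta\in\M}\beta(\lambda)\beta(X)$. We prove that, for large $T$,
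\begin{equation}\label{main}
F_\lambda(X)=D_{I,J}\,\frac{F^I_\lambda(X)\,F^J_\lambda(X)}{F^{I\cap J}_\lambda(X)}\,
\prod_{\beta\in\M}\frac{\bc_\beta(\lambda)}{(\sn\beta(X))^{k_\beta}}\;\bigl(1+O(T^{-\nu})\bigr).
\end{equation}
Here $F^L$ is the function attached to $\Sigma_L$, the $\bc_\beta$ are the factors of the $\bc$-function, $D_{I,J}$ is explicit, and $\sn u$ is $u$ (flat case) or $2\sinh u$ (curved case).

Our main results are Theorems \ref{product}, \ref{smooth} and \ref{optimal}. The first gives \eqref{main} in both cases with $\nu=1/(2n)$. The second shows that the normalized flat functions are $C^\infty$ up to the boundary in suitable projective coordinates, so that they have uniform expansions to all orders. The third gives \eqref{main} in the flat case with $\nu=1$, which cannot be improved in general. We do not claim that $1/(2n)$ is optimal in the curved case, and we do not treat complex $\lambda$. Corollary \ref{rays} extends the theorem of Graczyk and Sawyer and proves their conjecture along every ray, for real $\lambda$.

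Let us place these results among earlier ones. On symmetric spaces, asymptotics for fixed $\lambda$ come from stationary phase in the flat case \cite{BC,DKV}, and from the expansions along the walls of Harish-Chandra and Trombi--Varadarajan in the curved case \cite{GV}. For general $k$, the leading term is known in regular directions: see R\"osler and de Jeu \cite{RdJ} (flat case, regular $\lambda$) and Narayanan, Pasquale and Pusti \cite{NPP} (curved case, any fixed $\lambda$). Near the walls there are inequalities. We mention \cite{An,NPP,Sch} in the curved case, \cite{GLS,LZ} in the complex case, \cite{GS2} for type $A$, \cite{AT} for dihedral groups, and the upper bounds of Clerc \cite{Cl} and Langen \cite{La} for fixed regular $\lambda$.

We borrow from these works. The first order system indexed by the Weyl group, and maximum principles for it, are used in \cite{AT,dJ,Op95,RdJ,Sch}. Its derivative in a singular direction is exploited in \cite{La}, following \cite{Cl}. We combine these ideas with a comparison along slanted segments (Lemma \ref{transport}) and with M\"obius inversion, as in the cluster expansions of statistical mechanics.

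We now fix the notation. Let $\a=\R^d$, identified with its dual. Let $\Sigma\subset\a$ be a root system with Weyl group $W$, positive roots $\Sigma^+$, indivisible positive roots $\Sigma^{++}$ and open positive chamber $\a^+$. The simple roots are $\alpha_i$, $i\in S$, with $n=|S|\ge1$, and $(\omega_i)$ is the dual basis of their span. We always write $a_i=\alpha_i(X)$ and $b_i=\alpha_i(\lambda)$. The multiplicity $k$ is $W$-invariant and strictly positive, and $\rho=\sum_{\beta>0}k_\beta\beta$. We treat two cases together.
\begin{itemize}
\item \emph{Flat case:} $\eps=0$, $\sn u=u$, $\ct u=1/u$. Here $\Sigma$ is reduced, not necessarily crystallographic.
\item \emph{Curved case:} $\eps=1$, $\sn u=2\sinh u$, $\ct u=\coth u$. Here $\Sigma$ is crystallographic, not necessarily reduced.
\end{itemize}
For $\lambda\in\a$, let $G_\lambda$ be the unique analytic function on $\a$ with $G_\lambda(0)=1$ and
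\begin{equation}\label{def}
\partial_\xi G_\lambda(X)=\langle\lambda+\eps\rho,\xi\rangle G_\lambda(X)
-\sum_{\beta>0}k_\beta\,\beta(\xi)\,(\ct\beta(X)+\eps)\,\bigl(G_\lambda(X)-G_\lambda(s_\beta X)\bigr)
\end{equation}
for all $\xi\in\a$ \cite{Du,Op93,Op95}. It is the Dunkl kernel, respectively the Opdam kernel of $2\Sigma$. Then $F_\lambda(X)=|W|^{-1}\sum_wG_\lambda(wX)$. When $k_\beta=m_\beta/2$ comes from a symmetric space, $F_\lambda$ is its spherical function (in the flat case one merges $\beta$ and $2\beta$).

For $L\subset S$, the subsystem spanned by the $\alpha_i$, $i\in L$, is $\Sigma_L$. Its objects, defined on the same space $\a$, are denoted by $W_L$, $\rho_L$, $G^L$, $F^L$, and so on. We put
\[
\delta_L(X)=\prod_{\beta\in\Sigma_L^+}(\sn\beta(X))^{k_\beta},\qquad
\gamma_L=\sum_{\beta\in\Sigma^+_L}k_\beta,\qquad \xi_L=\sum_{i\notin L}\omega_i .
\]
Positive constants $C$, $c$ and the symbol $O$ depend only on $\Sigma$ and $k$, and on any index they carry.

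Section \ref{system} contains the basic inequalities. In Section \ref{asymp} we prove \eqref{main} and the asymptotics along rays. Section \ref{flat} gives the complete expansions in the flat case, and Section \ref{dyson} the applications to integral kernels. Appendix \ref{KM} proves the Killing-max property for all root systems.

\section{A differential system on the Weyl group}\label{system}

\subsection{Definitions}

For $w\in W$ we set
\[
f_w(\lambda,X)=e^{-\langle\lambda,X\rangle}G_\lambda(w^{-1}X),\qquad V_w(\lambda,X)=\langle\lambda-w\lambda,X\rangle .
\]
We omit $\lambda$ when it is fixed. The $\bc$-function is $\bc_L(\lambda)=\kappa_L\prod_{\beta\in\Sigma_L^+}\bc_\beta(\lambda)$. In the flat case,
\[
\bc_\beta(\lambda)=\beta(\lambda)^{-k_\beta},\qquad
\kappa_L=\frac1{|W_L|(2\pi)^{d/2}}\int_\a e^{-|X|^2/2}\prod_{\beta\in\Sigma_L^+}|\beta(X)|^{2k_\beta}\,dX .
\]
In the curved case, $\kappa_L$ is determined by $\bc_L(\rho_L)=1$, and
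\[
\bc_\beta(\lambda)=\frac{\Gamma(\beta(\lambda)/|\beta|^2+k_{\beta/2}/2)}{\Gamma(\beta(\lambda)/|\beta|^2+k_{\beta/2}/2+k_\beta)},
\qquad k_{\beta/2}=0\ \text{ if }\beta/2\notin\Sigma .
\]
For $\lambda,X\in\a^+$ we define
\[
P_L(\lambda,X)=\delta_L(X)\,e^{-\langle\lambda,X\rangle}F^L_\lambda(X)/\bc_L(\lambda).
\]
We use the following known facts.
\begin{itemize}
\item[(F1)] $G_\lambda(X)$ is analytic in $(\lambda,X)$ and strictly positive \cite{Op93,Op95,Ro99,Sch}. By uniqueness in \eqref{def}, $f^L_w$ depends only on the $a_i$, $b_i$ with $i\in L$. It equals $1$ if $X$ is orthogonal to $\Sigma_L$, and it is multiplicative over orthogonal decompositions of $\Sigma_L$.
\item[(F2)] In the flat case, $G_\lambda(X)=G_X(\lambda)=G_{w\lambda}(wX)=G_{\lambda/s}(sX)$. Moreover $G_\lambda$ is the Laplace transform of a probability measure on the convex hull of $W\lambda$ \cite{Ro99}.
\item[(F3)] For $\lambda,X\in\a^+$, $P_L(\lambda,tX)\to1$ as $t\to\infty$. In the curved case see \cite{HS} and \cite[Section 3]{NPP}. In the flat case, \cite[Theorem 2 and (1.6)]{RdJ} states that $(\delta_Lf^L_e)(tX)\to|W_L|\bc_L(\lambda)$, and the terms $w\ne e$ are negligible by Proposition \ref{dom} below.
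\end{itemize}
Every statement proved for $\Sigma$ also applies to each $\Sigma_L$. By (F1), we may assume that $X=\sum a_i\omega_i$ and $\lambda=\sum b_i\omega_i$.

Given $I\subset S$, put $\tf_w=(\delta_S/\delta_I)f_w$. Write \eqref{def} at the point $w^{-1}X$ in the direction $w^{-1}\xi$. For $X\in\a^+$ this gives
\begin{align}
\partial_\xi\tf_w=-V_w(\lambda,\xi)\tf_w
&+\sum_{\beta\in\Sigma_I^+}k_\beta\beta(\xi)\bigl(q_{\beta,w}\tf_{s_\beta w}-\ct\beta(X)\,\tf_w\bigr)\nonumber\\
&+\sum_{\beta\in\Sigma^+\setminus\Sigma_I}k_\beta\beta(\xi)\,q_{\beta,w}\tf_{s_\beta w},\label{sys}
\end{align}
where $q_{\beta,w}=\ct\beta(X)+\eps\sgn(w^{-1}\beta)>0$. For $\xi=\xi_I$ the first sum is absent, and \eqref{sys} extends by continuity to all $X\in\ca$ with $a_i>0$ for $i\notin I$.

\subsection{The method of comparison}

The following principle is standard.

\begin{lemma}\label{comp}
Let $y$, $z$ be vector functions with positive entries, continuous on $[0,1]$ and $C^1$ on $(0,1]$. Suppose $z'=M(t)z$, where $M(t)$ has nonnegative off-diagonal entries. If $y'\ge My$, then $\min_iy_i/z_i$ is nondecreasing. If $y'\le My$, then $\max_iy_i/z_i$ is nonincreasing.
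\end{lemma}

\begin{proof}
In the first case $r_i=y_i/z_i$ satisfies $r_i'\ge\sum_{j\ne i}M_{ij}(z_j/z_i)(r_j-r_i)$. This is nonnegative at any index realizing the minimum. The second case is symmetric.
\end{proof}

Apply this to $z_v(t)=G^L_{\lambda_1}(tv^{-1}X)$ and $y_v(t)=e^{\pm t|\lambda_1-\lambda_2||X|}G^L_{\lambda_2}(tv^{-1}X)$, $v\in W_L$, with $X$ regular and dominant for $\Sigma_L^+$. By continuity we recover the known bound
\begin{equation}\label{lip}
|\log G^L_{\lambda_1}(X)-\log G^L_{\lambda_2}(X)|\le|\lambda_1-\lambda_2|\,|X|,\qquad \lambda_1,\lambda_2,X\in\a .
\end{equation}

\begin{prop}\label{dom}
For $\lambda,X\in\ca$, $w\in W$ and $\beta\in\Sigma^+$ with $\beta(X)>0$,
\[
f_w\le\frac{Cf_e}{1+V_w(\lambda,X)},\qquad
q_{\beta,w}\,f_{s_\beta w}\le\frac{Cf_e}{\beta(X)\,(1+V_{s_\beta w}(\lambda,X))}.
\]
The first inequality holds on all of $\ca\times\ca$.
\end{prop}

\begin{proof}
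By continuity we may assume $X\in\a^+$. We first introduce weights, which equal $1$ in the flat case. Let $N=|\Sigma^{++}|$, $\Gamma_w=-w\Sigma^{++}$ and
\[
\Omega_w(X)=\prod_{\alpha\in\Gamma_w}\bigl(1+\eps\max(\alpha(X),0)\bigr)\ge1 .
\]
If $\beta\in\Sigma^{++}$ and $w^{-1}\beta>0$, then
\begin{equation}\label{weights}
1+\eps\beta(X)\le\Omega_{s_\beta w}/\Omega_w\le C(1+\eps\beta(X))^N .
\end{equation}
Indeed $\Gamma_{s_\beta w}=s_\beta\Gamma_w$, and $|(s_\beta\alpha-\alpha)(X)|\le C\beta(X)$ gives the upper bound. For the lower bound, the roots $\alpha\in\Gamma_w$ with $s_\beta\alpha\in\Gamma_w$ contribute equally to both products. Any other $\alpha\in\Gamma_w$ has $w^{-1}\alpha<0<w^{-1}s_\beta\alpha$. This forces $\langle\alpha,\beta\rangle<0$, so $(s_\beta\alpha)(X)\ge\alpha(X)$. The root $\alpha=-\beta$ supplies the factor $1+\eps\beta(X)$. If $w^{-1}\beta$ is simple, it is the only such root, and the lower bound is an equality.

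For $u>0$ we have $u(\ct u+\eps)\asymp1+\eps u$ and $u(\ct u-\eps)\le C(1+\eps u)^{-N}$. Hence, by \eqref{weights} applied to $w$ or to $s_\beta w$,
\[
m_{\beta,w}(X):=\beta(X)\,q_{\beta,w}\,\Omega_w/\Omega_{s_\beta w}\le C\qquad(\beta\in\Sigma^+),
\]
and $m_{\beta,w}\ge c$ when $w^{-1}\beta$ is simple.

Put $H_w(t)=(\Omega_w\delta_Sf_w)(tX)$ and $V_w=V_w(\lambda,X)$. By \eqref{sys} with $I=\emptyset$,
\[
tH_w'=-tV_wH_w+\theta_w(t)H_w+\sum_{\beta>0}k_\beta\,m_{\beta,w}(tX)H_{s_\beta w},\qquad0\le\theta_w\le N .
\]
Let $H^*$ be the maximum of $H_w(t)$ over $w\in W$ and $t\in[0,1]$. For every $w$,
\begin{equation}\label{Hup}
tH_w'\le-tV_wH_w+C_0H^*\qquad(0<t\le1).
\end{equation}
Since $H_w(0)=0$, the maximum is attained at some $(w,t_0)$ with $t_0>0$ and $H_w'(t_0)\ge0$. By \eqref{Hup}, $t_0V_w\le C_0$, and $H_w\ge H^*/2$ on $[t_1,t_0]$, where $t_1=t_0e^{-1/(2C_0)}$.

Let $e=w_0,\dots,w_p=w$ be the initial segments of a reduced word for $w$. We have $V_{w_l}\le V_w$ by Lemma \ref{KMlemma}. Therefore $tH_{w_l}'\ge-C_0H_{w_l}+cH_{w_{l+1}}$ on $[t_1,t_0]$. Descending induction gives $H_{w_l}(t)\ge cH^*(\log(t/t_1))^{p-l}$ on this interval. As $H_e$ is nondecreasing, $H^*\le CH_e(t_0)\le CH_e(1)$.

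Integrating \eqref{Hup} over $[1/2,1]$, we now get $\Omega_wf_w\le Cf_e/(1+V_w)$ for every $w$. Both assertions follow, since $\Omega_w\ge1$ and $m_{\beta,w}\le C$.
\end{proof}

For $I\subset S$, we write $X=X'+X''$, where $X'=\sum_{i\in I}a_i\omega_i$. We denote by ${}^IW$ the set of $u\in W$ with $u^{-1}\Sigma_I^+\subset\Sigma^+$. Each $w\in W$ is uniquely $vu$ with $v\in W_I$ and $u\in{}^IW$, and the lengths add.

\begin{lemma}\label{transport}
Let $\lambda\in\ca$, $X\in\a^+$, $r>0$, and suppose $a_i\le r$ for $i\in I$. Let $v\in W_I$, $u\in{}^IW$ and $d_u=V_u(\lambda,\xi_I)$. Then, for a constant $C_1$,
\[
\tf_u(X'')\le\frac{\tf_{vu}(X)}{e^{-\langle\lambda,X'\rangle}G^I_{u\lambda}(v^{-1}X')}\le e^{C_1rd_u}\,\tf_u(X''+C_1r\xi_I).
\]
For $u=e$ the denominator is $f^I_v(X)$ and $d_u=0$.
\end{lemma}

\begin{proof}
Choose $C_1$ so that $\beta(X')\le C_1r\beta(\xi_I)$ for $\beta\in\Sigma^+\setminus\Sigma_I$. For $s\in\{0,C_1r\}$, let $Z=X''+s\xi_I$ and $\zeta=X'-s\xi_I$. The point $Z+t\zeta$ lies in $\a^+$ for $0<t\le1$, and equals $X$ for $t=1$. We compare
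\[
y_v(t)=e^{\langle\lambda,Z+t\zeta\rangle}\tf_{vu}(Z+t\zeta)\quad\text{and}\quad z_v(t)=G^I_{u\lambda}(tv^{-1}\zeta),\qquad v\in W_I .
\]
For $\beta\in\Sigma_I^+$ we have $\beta(Z)=0$, $\beta(\zeta)>0$ and $\sgn((vu)^{-1}\beta)=\sgn(v^{-1}\beta)$. Hence $z$ solves a system with nonnegative off-diagonal entries, and $y$ solves the same system up to the last sum of \eqref{sys}. That sum is nonnegative if $s=0$ and nonpositive if $s=C_1r$.

Since $W_I$ fixes $Z$, we have $y_v(0)/z_v(0)=e^{\langle\lambda,Z\rangle}\tf_u(Z)$ for every $v$. We conclude by Lemma \ref{comp}, using $z_v(1)=e^{-s\langle u\lambda,\xi_I\rangle}G^I_{u\lambda}(v^{-1}X')$.
\end{proof}

\section{Asymptotic behavior in the flat and curved cases}\label{asymp}

\subsection{Two reductions to a subsystem}

For $I\subsetneq S$, consider
\[
Q_I(X)=\frac{\delta_S(X)F_\lambda(X)}{\delta_I(X)F^I_\lambda(X)}
=\frac{|W_I|}{|W|}\,\frac{\sum_{w\in W}\tf_w(X)}{\sum_{v\in W_I}f^I_v(X)} .
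\]
The second expression remains meaningful on the walls of $\Sigma_I$. We first show that $Q_I$ varies slowly near these walls, uniformly in $\lambda$.

\begin{prop}\label{near}
Let $\lambda\in\ca$, $X\in\a^+$ and $0<r\le A$. If $a_i\le r$ for $i\in I$ and $a_i\ge A$ for $i\notin I$, then
\[
\log Q_I(X)=\log Q_I(X'')+O(r/A).
\]
\end{prop}

\begin{proof}
Let $\tau=r/A$ and $\eta=\tf_e(X'')$. By \eqref{sys} and Proposition \ref{dom}, for $s\ge0$,
\[
0\le\frac d{ds}\Bigl(e^{sd_u}\tf_u(X''+s\xi_I)\Bigr)\le\frac CA\,e^{sd_u}\tf_e(X''+s\xi_I).
\]
The case $u=e$ gives $\tf_e(X''+s\xi_I)\le e^{Cs/A}\eta$. Also $V_u(\lambda,X'')\ge Ad_u$, so
\begin{equation}\label{fu}
\tf_u(X'')\le C\eta/(1+Ad_u).
\end{equation}

Suppose that $rd_u\le1$. The upper bound in Lemma \ref{transport} is then at most $\tf_u(X'')+C\tau\eta$. By \eqref{lip} and Corollary \ref{KMcor}, the denominator in that lemma is $f^I_v(X)e^{O(rd_u)}$. Since $rd_u\tf_u(X'')\le C\tau\eta$ by \eqref{fu}, we obtain
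\begin{equation}\label{slow}
\tf_{vu}(X)=f^I_v(X)\bigl(\tf_u(X'')+O(\tau\eta)\bigr).
\end{equation}

Suppose that $rd_u>1$. Then $\tf_u(X'')\le C\tau\eta$ by \eqref{fu}. Moreover $V_{vu}(\lambda,X)\ge V_{vu}(\lambda,X'')=V_u(\lambda,X'')>1/\tau$. Proposition \ref{dom} and \eqref{slow} for $u=v=e$ give $\tf_{vu}(X)\le C\tau\tf_e(X)\le C\tau\eta f^I_e(X)$.

We have $Q_I(X'')=(|W_I|/|W|)\sum_u\tf_u(X'')$. Summing over $u$ and $v$, we find $Q_I(X)=Q_I(X'')+O(\tau\eta)$. Finally, both $Q_I(X)$ and $Q_I(X'')$ are at least $c\eta$, by the lower bound of Lemma \ref{transport} for $u=e$.
\end{proof}

The second reduction removes a distant wall.

\begin{prop}\label{far}
For $\lambda,X\in\a^+$ and $j\in S$, $\ |\log P_S-\log P_{S\setminus\{j\}}|\le C/(a_jb_j)$.
\end{prop}

\begin{proof}
Let $I=S\setminus\{j\}$, so that $\xi_I=\omega_j$, and put
\[
g(s)=\sum_{v\in W_I}\tf_v(X+s\omega_j)\Big/\sum_{v\in W_I}f^I_v(X),\qquad s\ge0 .
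\]
If $w\notin W_I$, then $V_w(\lambda,X+s\omega_j)\ge(a_j+s)b_jV_w(\omega_j,\omega_j)\ge c(a_j+s)b_j$. If $\beta\in\Sigma^+\setminus\Sigma_I$, then $\beta(X+s\omega_j)\ge c(a_j+s)$ and $s_\beta W_I\cap W_I=\emptyset$. Proposition \ref{dom} and \eqref{sys} therefore give
\[
\log\frac{|W|\,Q_I(X)}{|W_I|}=\log g(0)+O\Bigl(\frac1{a_jb_j}\Bigr),\qquad
0\le\frac{g'(s)}{g(s)}\le\frac C{(a_j+s)^2b_j}.
\]
Thus $g$ has a finite limit, and $\log g(\infty)=\log g(0)+O(1/(a_jb_j))$. By Lemma \ref{transport} with $u=e$ and $r=\max_ia_i$,
\[
\tf_e((a_j+s)\omega_j)\le g(s)\le\tf_e((a_j+s+C_1r)\omega_j).
\]
Hence $g(\infty)=\lim_{a\to\infty}\tf_e(a\omega_j)$ does not depend on $X$. It follows that $\log(P_S/P_I)=\ell(\lambda)+O(1/(a_jb_j))$ for some number $\ell(\lambda)$. Replacing $X$ by $tX$ and using (F3), we find $\ell(\lambda)=0$.
\end{proof}

\subsection{The product formula}

For nonempty $K\subset S$ and $\lambda,X\in\a^+$, we define
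\[
\phi_K=\sum_{L\subset K}(-1)^{|K\setminus L|}\log P_L,\qquad T_K=\max_{i\in K}a_i\,\max_{j\in K}b_j .
\]
Since $P_\emptyset=1$, M\"obius inversion gives $\log P_L=\sum_{\emptyset\ne K\subset L}\phi_K$. As $P_L$ is multiplicative over orthogonal decompositions, $\phi_K=0$ unless $K$ is connected in the Coxeter diagram.

\begin{prop}\label{cluster}
If $T_K>1$, then $|\phi_K|\le C\,T_K^{-1/(2|K|)}$.
\end{prop}

\begin{proof}
Choose $j\in K$ with $b_j$ maximal and let $\tau_0=1/b_j$. Let $\tau_1\le\dots\le\tau_p$ be those $a_i$, $i\in K$, which exceed $\tau_0$. Then $\tau_p/\tau_0=T_K$ and $1\le p\le|K|$, so $\tau_{l+1}/\tau_l\ge T_K^{1/|K|}$ for some $l$. Put
\[
A=\tau_{l+1},\qquad r=\sqrt{\tau_l\tau_{l+1}},\qquad I=\{i\in K:a_i\le\tau_l\}\subsetneq K .
\]
Both $r/A$ and $1/(rb_j)$ are at most $T_K^{-1/(2|K|)}$. Let $\hat X$ be obtained from $X$ by replacing $a_i$ with $r$ for each $i\in I$.

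For $L\subset K$, Proposition \ref{near} applied in $\Sigma_L$ shows that the values of $\log(P_L/P_{L\cap I})$ at $X$ and at $\hat X$ differ by $O(r/A)$. This is trivial if $L\subset I$. Since $I\ne K$, we have $\sum_{L\subset K}(-1)^{|K\setminus L|}\log P_{L\cap I}=0$. Hence $\phi_K(X)=\phi_K(\hat X)+O(r/A)$.

On the other hand, $\alpha_j(\hat X)\ge r$. We pair each $L$ containing $j$ with $L\setminus\{j\}$ and apply Proposition \ref{far} in $\Sigma_L$. This gives $\phi_K(\hat X)=O(1/(rb_j))$.
\end{proof}

For $I,J\subset S$ we set
\[
\M=\Sigma^+\setminus(\Sigma_I\cup\Sigma_J),\qquad T=\min_{\beta\in\M}\beta(\lambda)\beta(X),\qquad
D_{I,J}=\frac{\kappa_S\,\kappa_{I\cap J}}{\kappa_I\,\kappa_J},
\]
with $T=\infty$ if $\M$ is empty.

\begin{theorem}\label{product}
Let $k>0$, in the flat or the curved case. There is a constant $T_0$ such that \eqref{main} holds with $\nu=1/(2n)$ for all $I,J\subset S$ and all $\lambda,X\in\ca$ with $T\ge T_0$. Both $T_0$ and the implied constant depend only on $\Sigma$ and $k$.
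\end{theorem}

\begin{proof}
Let $\lambda,X\in\a^+$. Since $\Sigma_I\cap\Sigma_J=\Sigma_{I\cap J}$, the quotient of $F_\lambda(X)$ by the main term of \eqref{main} is $P_SP_{I\cap J}/(P_IP_J)$. By M\"obius inversion,
\begin{equation}\label{sumK}
\log\frac{P_S\,P_{I\cap J}}{P_I\,P_J}=\sum_{K\not\subset I,\ K\not\subset J}\phi_K ,
\end{equation}
and only connected sets $K$ contribute. Such a set is the support of a positive root $\beta$, which then belongs to $\M$. Hence $T\le\beta(\lambda)\beta(X)\le CT_K$, and Proposition \ref{cluster} applies when $T_0$ is large.

For $\lambda,X\in\ca$, apply this to $\lambda+s\xi_\emptyset$ and $X+s\xi_\emptyset$, which does not decrease $T$. Then let $s\to0^+$. Both $F_\lambda(X)$ and the main term are continuous where $T>0$.
\end{proof}

\begin{remark}
Proposition \ref{cluster} applies to an arbitrary sequence of pairs $(\lambda,X)$ in $\a^+\times\a^+$. Along a subsequence, each $T_K$ is bounded or tends to infinity. Then $\log P_S=\sum\phi_K+o(1)$, where the sum is over the connected sets $K$ with $T_K$ bounded.
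\end{remark}

\subsection{Asymptotics along rays}

In the curved case we need one more known fact. Let $\pi_L=\prod_{\beta\in\Sigma_L^{++}}\beta$, $\rho^0_L=\frac12\sum_{\beta\in\Sigma_L^{++}}\beta$ and $\bb_L=\lim_{s\to0}s^{|\Sigma_L^{++}|}\bc_L(s\rho_L^0)>0$. Then
\begin{equation}\label{ground}
\delta_L(X)F^L_0(X)\sim\bb_L\,\pi_L(X)\qquad\text{as }\min_{i\in L}a_i\to\infty ;
\end{equation}
see \cite[Section 3]{NPP}, and also \cite{An,Sch}. The constant is obtained by multiplying the Harish-Chandra expansion of $F^L_\lambda$ by $\pi_L(\lambda)$, applying $\partial(\pi_L)$ at $\lambda=0$, and using $\partial(\pi_L)\pi_L=|W_L|\pi_L(\rho^0_L)$.

\begin{cor}\label{rays}
Let $k>0$ and fix $\lambda,Y\in\ca$. Let $I=\{i:\alpha_i(Y)=0\}$ and $J=\{j:\alpha_j(\lambda)=0\}$. As $t\to\infty$, we have in the flat case
\[
F_\lambda(tY)\sim D_{I,J}\prod_{\beta\in\M}\bigl(t\,\beta(\lambda)\beta(Y)\bigr)^{-k_\beta}\,e^{t\langle\lambda,Y\rangle},
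\]
and in the curved case
\[
F_\lambda(tY)\sim D_{I,J}\,\frac{\bb_J}{\bb_{I\cap J}}\prod_{\beta\in\M}\bc_\beta(\lambda)
\prod_{\beta\in\Sigma_J^{++}\setminus\Sigma_I}\bigl(t\,\beta(Y)\bigr)\;e^{t\langle\lambda-\rho,Y\rangle}.
\]
\end{cor}

\begin{proof}
We apply Theorem \ref{product} at $X=tY$, where $T\to\infty$. By (F1),
\[
F^I_\lambda(tY)=F^{I\cap J}_\lambda(tY)=e^{t\langle\lambda,Y\rangle},\qquad F^J_\lambda(tY)=e^{t\langle\lambda,Y\rangle}F^J_0(tY).
\]
In the flat case $F_0^J=1$, and we are done.

In the curved case, use Proposition \ref{near} in $\Sigma_J$, with the subset $I\cap J$ and spectral parameter $0$, at the point $\hat X=tY+\sqrt t\sum_{i\in I}\omega_i$. Together with \eqref{ground}, it gives
\[
\frac{\delta_J}{\delta_{I\cap J}}(tY)\,F^J_0(tY)\sim\frac{(\delta_JF^J_0)(\hat X)}{(\delta_{I\cap J}F_0^{I\cap J})(\hat X)}
\sim\frac{\bb_J}{\bb_{I\cap J}}\prod_{\beta\in\Sigma_J^{++}\setminus\Sigma_I}t\,\beta(Y).
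\]
This is trivial if $J\subset I$. Finally, $\Sigma^+\setminus\Sigma_I$ is the disjoint union of $\M$ and $\Sigma_J^+\setminus\Sigma_I$, and the product of $(2\sinh t\beta(Y))^{k_\beta}$ over this set is equivalent to $e^{t\langle\rho,Y\rangle}$.
\end{proof}

\begin{remark}
For a flat space of complex type, $\kappa_L=\partial(\pi_L)\pi_L/|W_L|$. The first formula is then \cite[Theorem 4.5]{GS}, now valid for $E_6$, $E_7$ and $E_8$ as well. The constant printed there omits the factor $\kappa_S=\pi_S(\rho)/2^{|\Sigma^+|}$ required by $\psi_\lambda(0)=1$.
\end{remark}

\section{Complete expansions in the flat case}\label{flat}

Throughout this section $\eps=0$. By \eqref{sys} and continuity, for $\lambda,X\in\ca$ the functions $f_w(s)=f_w(\lambda,sX)$ satisfy
\begin{equation}\label{radial}
sf_w'=-sV_w(\lambda,X)f_w+\sum_{\beta>0}k_\beta(f_{s_\beta w}-f_w).
\end{equation}
In particular, $s^{\gamma_S}f_e(s)$ is nondecreasing. By (F2), each $f_w(s)$ is the Laplace transform of a probability measure on $[0,\infty)$, so $f_w'\le0$. We begin with a stability lemma.

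\begin{lemma}\label{stable}
Let $I\subset S$, $\lambda,X\in\ca$, $V_w=V_w(\lambda,X)$ and $\varphi(\sigma)=f^I_e(\lambda,\sigma X)$. Let $\mathcal E(\sigma,\sigma')$, $0<\sigma'\le\sigma$, be the propagator of the system
\[
\partial_\sigma y_w=-V_wy_w+\frac1\sigma\sum_{\beta\in\Sigma_I^+}k_\beta(y_{s_\beta w}-y_w),\qquad w\in W .
\]
Then $\|\mathcal E(\sigma,\sigma')\|\le C\varphi(\sigma)/\varphi(\sigma')$.
\end{lemma}

\begin{proof}
The propagator has nonnegative entries and splits into blocks $W_Iu$, $u\in{}^IW$. Since $V_{vu}\ge V_v$ by Lemma \ref{KMlemma}, each block is dominated entrywise by the block $W_I$. We consider only that block, which has the solution $z_v(\sigma)=f^I_v(\lambda,\sigma X)$.

From $z_v'\le0$ we get $k_\beta z_{s_\beta v}\le(\gamma_I+\sigma V_v)z_v$. Applying this to the initial segments of a reduced word for $v$, we see that
\begin{equation}\label{lower}
z_v(\sigma)\ge c\,\varphi(\sigma)\qquad\text{whenever }\sigma V_v\le\gamma_I .
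\end{equation}

Fix $0<\sigma_0<\sigma$, and let $\ell_v(\sigma')$ be the sum of the column $v$ of $\mathcal E(\sigma,\sigma')$. The matrix of the system is symmetric, so
\[
\sigma'\ell_v'=\sigma'V_v\ell_v-\sum_{\beta\in\Sigma_I^+}k_\beta(\ell_{s_\beta v}-\ell_v).
\]
Also $\sum_v\ell_v(\sigma')z_v(\sigma')=\sum_vz_v(\sigma)\le C\varphi(\sigma)$, by Proposition \ref{dom}.

Maximize $\ell_v(\sigma')\varphi(\sigma')$ over $v\in W_I$ and $\sigma'\in[\sigma_0,\sigma]$. If the maximum is attained at $\sigma'=\sigma$, it equals $\varphi(\sigma)$. Otherwise, at the maximum point,
\[
0\ge\sigma'(\ell_v\varphi)'\ge(\sigma'V_v-\gamma_I)\,\ell_v\varphi .
\]
Then \eqref{lower} applies and gives $\ell_v\varphi\le C\ell_vz_v\le C\varphi(\sigma)$.
\end{proof}

For $\lambda,X\in\a^+$, arrange the $2n$ numbers $a_i$, $1/b_j$ $(i,j\in S)$ in increasing order $x_1\le\dots\le x_{2n}$, and put
\[
t_l=x_l/x_{l+1}\in(0,1],\qquad1\le l\le2n-1 .
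\]
The $(2n)!$ possible orderings cover $\a^+\times\a^+$. For each of them, the ratios $t_l$ determine the $a_i$ and $b_j$ up to the scaling $(\lambda,X)\mapsto(\lambda/s,sX)$. This scaling preserves
\[
U_w=\Pi\,f_w,\qquad\text{where}\quad\Pi(\lambda,X)=\prod_{\beta>0}\bigl(1+\beta(\lambda)\beta(X)\bigr)^{k_\beta}.
\]

\begin{theorem}\label{smooth}
In the flat case, let $k>0$ and fix an ordering. Each $U_w$ extends to a $C^\infty$ function of $(t_1,\dots,t_{2n-1})$ on the closed cube $[0,1]^{2n-1}$, and $U_e>0$ on this cube. In particular, $\Pi(\lambda,X)e^{-\langle\lambda,X\rangle}F_\lambda(X)$ is smooth and strictly positive on the closed cube.
\end{theorem}

\begin{proof}
Fix $l$, let $t=t_l$ vary, and freeze the other ratios. Normalize $x_{l+1}=1$. Let $I$ be the set of $i$ for which $a_i$ is among the first $l$ numbers. Let $J$ be the set of $j$ for which $1/b_j$ is not among them. Then
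\[
X=tX'+X'',\qquad\lambda=\lambda'+\lambda''/t ,
\]
where the four vectors on the right do not depend on $t$. In the basis $(\omega_i)$, the vectors $X'$ and $\lambda'$ are supported on $I$ and $J$, with coefficients in $(0,1]$. The vectors $X''$ and $\lambda''$ are supported on $S\setminus I$ and $S\setminus J$, with coefficients at least $1$.

Put $\mu=\sum_{\beta\in\M}k_\beta$ and $y_w(t)=t^{-\mu}f_w(\lambda'+\lambda''/t,\,tX'+X'')$. We claim that
\begin{equation}\label{claim}
|\partial_t^my_w(t)|\le C_m\,y_e(t)\qquad(m\ge0,\ w\in W,\ 0<t\le1),
\end{equation}
uniformly in the four vectors. In the course of the proof we also allow $X'=0$ and $\lambda'=0$.

\emph{Step 1: the case $X'=\lambda'=0$.} Write $V_w=V_w(\lambda'',X'')$. If $w\in W_IW_J$, then $V_w=0$ and $y_w=y_e$ by (F2). Otherwise $V_w\ge V_w(\xi_J,\xi_I)\ge c$, by Lemma \ref{KMlemma}. Also $V_{s_\beta}>0$ exactly when $\beta\in\M$. With $s=1/t$, equation \eqref{radial} becomes
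\begin{align}
\partial_ty_e&=-\sum_{\beta\in\M}k_\beta\,y_{s_\beta}/t,\label{slowe}\\
\frac{y_w}t&=\frac1{V_w}\Bigl(t\partial_ty_w+\mu y_w+\sum_{\beta>0}k_\beta(y_{s_\beta w}-y_w)\Bigr)\qquad(w\notin W_IW_J).\label{fast}
\end{align}
By \eqref{slowe} and Proposition \ref{dom}, $|\partial_t\log y_e|\le C$. Thus $y_e(t)\asymp y_e(1)$.

Let $\mathcal B_m$ be the class of families $y$ such that $|\partial_t^p(t\partial_t)^qy|\le C_{p,q}\,y_e(1)$ for all $p\le m$ and all $q\ge0$. It is stable under $t\partial_t$. The Laplace representation gives
\[
|(s\partial_s)^qf_w(s)|\le C_qf_w(s/2)\le C_qf_e(s/2)\le C_qf_e(s),
\]
so every $y_w$ is in $\mathcal B_0$.

Suppose that every $y_w$ is in $\mathcal B_m$. For $w\notin W_IW_J$, \eqref{fast} gives $y_w/t\in\mathcal B_m$, and hence $\partial_ty_w=(1+t\partial_t)(y_w/t)\in\mathcal B_m$. By \eqref{slowe}, $\partial_ty_e\in\mathcal B_m$ as well. Since $\partial_t(t\partial_t)^q=(t\partial_t+1)^q\partial_t$, every $y_w$ is in $\mathcal B_{m+1}$. This proves \eqref{claim} in this case.

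\emph{Step 2: if \eqref{claim} holds with $X'$ replaced by $0$, then it holds for $X'$.} For $0\le\sigma\le1$ consider
\[
y_w(\sigma,t)=t^{-\mu}f_w(\lambda'+\lambda''/t,\,\sigma tX'+X'').
\]
By \eqref{sys}, the vector $y$ solves in $\sigma$ the system of Lemma \ref{stable} for the pair $(\lambda'',X')$, with the additional term
\[
(\mathcal Ry)_w=-tV_w(\lambda',X')y_w+\sum_{\beta\in\Sigma^+\setminus\Sigma_I}k_\beta\,
\frac{t\beta(X')}{\sigma t\beta(X')+\beta(X'')}\,(y_{s_\beta w}-y_w).
\]
The unperturbed system does not depend on $t$. Moreover $\|\partial_t^m\mathcal R\|\le C_m$, because $\beta(X'')\ge c$ in the sum.

Let $\varphi(\sigma)=f^I_e(\lambda'',\sigma X')$ and $Y_m(\sigma)=\sum_{p\le m}\|\partial_t^py(\sigma,t)\|/\varphi(\sigma)$. We differentiate the system in $t$, and apply Duhamel's formula and Lemma \ref{stable}. For $0<\sigma_0\le\sigma$, this gives
\[
Y_m(\sigma)\le CY_m(\sigma_0)+C_m\int_{\sigma_0}^\sigma Y_m .
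\]
Let $\sigma_0\to0$. By Gronwall's inequality and the hypothesis,
\[
\|\partial_t^my(1,t)\|\le C_m\,\varphi(1)\,y_e(0,t).
\]
The values of $\delta_S/\delta_I$ at $X''$ and at $tX'+X''$ are comparable. The lower bound of Lemma \ref{transport} for $u=v=e$, followed by \eqref{lip}, therefore gives
\[
y_e(1,t)\ge c\,y_e(0,t)\,f^I_e(t\lambda'+\lambda'',X')\ge c\,y_e(0,t)\,\varphi(1).
\]
This proves Step 2.

\emph{Step 3: proof of \eqref{claim}.} By (F2),
\[
f_w(\lambda'+\lambda''/t,X'')=f_{w^{-1}}(X''/t,\,t\lambda'+\lambda'').
\]
Steps 1 and 2, with the roles of the two variables exchanged, thus give \eqref{claim} for $X'=0$. A second application of Step 2 gives the general case.

\emph{Step 4: conclusion.} Consider $t(1+\beta(\lambda)\beta(X))$ for $\beta\in\M$, and $1+\beta(\lambda)\beta(X)$ for the other positive roots. Each is a polynomial in $t$ of degree at most $2$. Its coefficients are nonnegative and bounded by $C$ times its constant term. Hence all $t$-derivatives of $\log(t^\mu\Pi)$ of positive order are uniformly bounded. Since $U_w=(t^\mu\Pi)y_w$, we get from \eqref{claim}
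\[
|\partial_{t_l}^mU_w|\le C_mU_e\qquad\text{on }(0,1]^{2n-1},\ \text{for all }l,\ m,\ w .
\]
Taking $m=1$ and $w=e$ shows that $\log U_e$ is Lipschitz, so $U_e\asymp1$. Thus $U_w$ extends continuously to the closed cube, and all its unmixed derivatives are bounded.

It is classical that this implies smoothness; we recall the argument. Substitute $t_l=(1+\cos\theta_l)/2$ and integrate by parts in one variable $\theta_l$ at a time. The coefficients of the Chebyshev expansion of $U_w$ then decrease faster than any power of the degree. The derivatives of the Chebyshev polynomials grow polynomially in the degree, so the expansion converges in $C^\infty([0,1]^{2n-1})$.
\end{proof}

\begin{remark}
Taylor's formula at any face of the cubes now gives an asymptotic expansion to all orders, uniform in the remaining variables. Only integer powers of the $t_l$ occur, without logarithms, whatever the value of $k$. By Step 1, the flat formula of Corollary \ref{rays} is the first term of a complete expansion in powers of $1/t$. The theorem also contains the two-sided estimate $F_\lambda(X)\asymp e^{\langle\lambda,X\rangle}/\Pi(\lambda,X)$, proved for type $A$ in \cite{GS2}.
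\end{remark}

\begin{theorem}\label{optimal}
In the flat case, Theorem \ref{product} holds with $\nu=1$.
\end{theorem}

\begin{proof}
By \eqref{sumK}, it suffices to show that $|\phi_K|\le C/T_K$ when $T_K>1$. Put $p_\beta=\beta(\lambda)\beta(X)$. For $L\subset K$,
\[
\log P_L=\log\frac{\sum_{w\in W_L}U^L_w}{|W_L|\,\kappa_L}-\sum_{\beta\in\Sigma_L^+}k_\beta\log(1+1/p_\beta).
\]
Fix an ordering for $\Sigma_K$. It induces an ordering for $\Sigma_L$, whose ratios are monomials in those for $\Sigma_K$. By Theorem \ref{smooth},
\[
\phi_K=\hat\phi_K-\sum_{\beta>0,\ \operatorname{supp}\beta=K}k_\beta\log(1+1/p_\beta),
\]
where $\hat\phi_K$ is smooth on the closed cube of $\Sigma_K$. The last sum is $O(1/T_K)$, since $p_\beta\ge cT_K$ for these roots.

As $T_K>1$, the smallest $1/b_j$ precedes the largest $a_i$ in the ordering. Thus $1/T_K=\prod_{l\in\Lambda}t_l$ for a nonempty interval $\Lambda$. By Proposition \ref{cluster}, $\hat\phi_K$ vanishes on each face $t_l=0$ with $l\in\Lambda$. Integrating its mixed derivative in these variables gives $|\hat\phi_K|\le C\prod_{l\in\Lambda}t_l=C/T_K$.
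\end{proof}

\begin{remark}
The exponent $1$ cannot be improved in general. Take $A_2$ with $k=1$ and $|\beta|^2=2$. Let $X=a\omega_2$, $\lambda=b\omega_1$, $I=\{1\}$ and $J=\{2\}$. Then $\M=\{\alpha_1+\alpha_2\}$ and $T=ab$. The orbital integral over the unitary group gives
\[
e^{-\langle\lambda,X\rangle}F_\lambda(X)=2\int_0^1(1-x)e^{-Tx}\,dx=\frac2T\Bigl(1-\frac{1-e^{-T}}T\Bigr).
\]
\end{remark}

\section{Applications to integral kernels and to the Dyson Brownian motion}\label{dyson}

We remain in the flat case, with $k>0$.

\subsection{The transition density}

By \cite{Ro98}, the heat kernel of $\Sigma_L$ on its Weyl chamber, with respect to $\delta_L(Y)^2dY$, is
\[
p^L_t(X,Y)=\frac{(2t)^{-d/2-\gamma_L}}{(2\pi)^{d/2}\kappa_L}\,e^{-(|X|^2+|Y|^2)/4t}\,F^L_X\Bigl(\frac Y{2t}\Bigr).
\]
For type $A$, the function $p^S_t(X,Y)\delta_S(Y)^2$ is the transition density of the Dyson Brownian motion at inverse temperature $2k$, up to the normalization of time. For $X,Y\in\ca$, (F2) gives
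\begin{equation}\label{gauss}
p^L_t(X,Y)\le\frac{(2t)^{-d/2-\gamma_L}}{(2\pi)^{d/2}\kappa_L}\,e^{-|X-Y|^2/4t},
\end{equation}
with equality if $X$ or $Y$ is orthogonal to $\Sigma_L$.

\begin{cor}\label{heat}
Let $I,J\subset S$, $X,Y\in\ca$ and $T=\min_{\beta\in\M}\beta(X)\beta(Y)$. For $0<t\le T/(2T_0)$,
\[
p^S_t(X,Y)=\frac{p^I_t(X,Y)\,p^J_t(X,Y)}{p^{I\cap J}_t(X,Y)}\prod_{\beta\in\M}\bigl(\beta(X)\beta(Y)\bigr)^{-k_\beta}\,\bigl(1+O(t/T)\bigr).
\]
\end{cor}

\begin{proof}
Apply Theorem \ref{optimal} to $F_X(Y/2t)$. The constants and the powers of $2t$ cancel, since $\gamma_S+\gamma_{I\cap J}-\gamma_I-\gamma_J=\sum_{\beta\in\M}k_\beta$.
\end{proof}

If $I$ and $J$ index the walls containing $X$ and $Y$, the three kernels on the right are given by equality in \eqref{gauss}. This extends \cite[Proposition 4.10]{GS} to all $k>0$, with an error term.

\subsection{Poisson and Newton kernels}

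Put $R^L_s(X,Y)=\int_0^\infty p^L_t(X,Y)\,t^{s-1}dt$. With the conventions of \cite{GS}, the $W$-invariant Newton kernel is $-R^S_1/|W|$ when $d/2+\gamma_S>1$. The $W$-invariant Poisson kernel of the unit ball is $(1-|X|^2)R^S_0(X,Y)/(2|W|)$ for $|X|<1=|Y|$. Indeed, inserting (F2) and integrating in $t$ gives the average over $W$ of Dunkl's formula \cite{Du} for this kernel.

\begin{theorem}\label{potential}
Let $Y_0\in\ca$, $I=\{i:\alpha_i(Y_0)=0\}$ and $0\le s<d/2+\gamma_I$. As $X$ and $Y$ both tend to $Y_0$ in $\ca$, with $X\ne Y$,
\[
R^S_s(X,Y)\sim R^I_s(X,Y)\prod_{\beta\in\Sigma^+\setminus\Sigma_I}\beta(Y_0)^{-2k_\beta}.
\]
Moreover,
\[
R^I_s(X,Y_0)=\frac{2^{\gamma_I-2s}\,\Gamma(d/2+\gamma_I-s)}{\pi^{d/2}\,\kappa_I}\,|X-Y_0|^{2s-d-2\gamma_I}.
\]
\end{theorem}

\begin{proof}
The last formula follows from the equality case of \eqref{gauss}. For the first, use Corollary \ref{heat} with $J=I$. Near $Y_0$, the number $T$ is bounded below. Hence, for small $t_0$ and $t\le t_0$,
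\[
p^S_t(X,Y)=p^I_t(X,Y)\prod_{\beta\in\Sigma^+\setminus\Sigma_I}\beta(Y_0)^{-2k_\beta}\,\bigl(1+O(t_0)+o(1)\bigr),
\]
with constants depending on $Y_0$. By \eqref{gauss}, the integrals over $t>t_0$ remain bounded. By Fatou's lemma $R^I_s(X,Y)\to\infty$, because $p^I_t(Y_0,Y_0)=Ct^{-d/2-\gamma_I}$. We conclude by letting $t_0\to0$.
\end{proof}

\begin{remark}
For $k=1$, $Y=Y_0$ and $s=0$ or $1$, we recover \cite[Theorems 3.11 and 3.13]{GS}. Theorem \ref{potential} holds for every $k>0$ and allows the pole to move as well.
\end{remark}

\appendix
\section{The Killing-max property}\label{KM}

The following lemma proves the property conjectured in \cite[Remark 4.2]{GS}, without using the classification. The argument is elementary and may well be known. We write $W_X$ for the stabilizer of $X$ in $W$.

\begin{lemma}\label{KMlemma}
Let $\lambda,X\in\ca$, and let $e=w_0,\dots,w_p=w$ be the initial segments of a reduced word. Then
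\[
0=V_{w_0}(\lambda,X)\le\dots\le V_{w_p}(\lambda,X).
\]
Moreover, $V_w(\lambda,X)=0$ if and only if $w\in W_XW_\lambda$.
\end{lemma}

\begin{proof}
Write $w_{l+1}=w_ls_\alpha$ with $\alpha$ simple. Then $\beta=w_l\alpha$ is positive, $w_{l+1}=s_\beta w_l$, and
\[
V_{w_{l+1}}(\lambda,X)-V_{w_l}(\lambda,X)=2\,\alpha(\lambda)\beta(X)/|\alpha|^2\ge0 .
\]
If $V_w=0$, all these differences vanish. At each step we then have $s_\alpha\in W_\lambda$ or $s_\beta\in W_X$. By induction, every $w_l$ lies in $W_XW_\lambda$. The converse is clear.
\end{proof}

In particular, the bilinear form $V_w$ is nonnegative on $\ca\times\ca$. It is therefore nondecreasing in each of the coordinates $a_i$ and $b_j$, a fact used throughout the paper.

\begin{cor}\label{KMcor}
If $u\in{}^IW$ and $\lambda\in\ca$, then $|u\lambda-\lambda|\le C\,V_u(\lambda,\xi_I)$.
\end{cor}

\begin{proof}
We have $|u\lambda-\lambda|\le\sum b_j|u\omega_j-\omega_j|$ and $V_u(\lambda,\xi_I)=\sum b_jV_u(\omega_j,\xi_I)$. It is thus enough to show that $V_u(\omega_j,\xi_I)=0$ implies $u\omega_j=\omega_j$. In that case $u\omega_j\in W_I\omega_j$ by Lemma \ref{KMlemma}. Both vectors are dominant for $\Sigma_I^+$, since $u^{-1}\Sigma_I^+\subset\Sigma^+$. Hence they are equal.
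\end{proof}

\end{document}
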